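# Networks with Interchangeable Units That Memorize Many Random Labels Are a Small Weight Change Away from Fitting New Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that have memorized noisy training labels have been observed to pick up new random labels easily. We prove a form of this observation in which ease is measured by the size of the best weight change. The result covers architectures whose units are interchangeable within each layer, including convolutional, residual, recurrent and attention networks, with piecewise polynomial or finite-precision activations.

There is an absolute constant $\gamma>0$ for which the following holds with high probability when $n$ is large. Suppose that such a network has a forward pass of at most $n^\gamma$ vector and scalar operations, and that it fits $n$ random labels. Then, for most samples of $n^\gamma$ unseen inputs, *every* labeling of the sample can be obtained by changing each weight matrix by a fraction $n^{-\gamma}$ of its Frobenius norm. The input distribution and the training algorithm are arbitrary. Widths may be as large as $e^n$, and weight norms may range from $e^{-n}$ to $e^n$. For the same networks, the best gain on a randomly labeled batch also bounds partial memorization and the generalization gap. The exponent $\gamma$ is small, and gradient descent need not find the change.

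## 1 Introduction

A neural network can fit labels that carry no information (Zhang et al., 2017). When some training labels are noisy, one would like to know how many of them a given model has fitted. This cannot be counted directly, because the noisy examples are not marked.

Forouzesh, Sedghi and Thiran (2022) proposed an indirect measurement. They give random labels to a batch of inputs and record how readily the trained model adapts to them. They call the result *susceptibility*. In their experiments it follows the memorization of noisy labels across many datasets and convolutional architectures. Their analysis treats a wide two-layer network in the kernel regime, and the dependence on the noise level is checked numerically.

We ask whether the connection is forced. Could a network store a large table of arbitrary labels and still be rigid on inputs that it has never seen? For a general parametric model it could, as a simple example in Section 6 shows. We prove that it cannot when the units of each layer are interchangeable and the table is much larger than the number of operations in a forward pass. Rigidity here refers to all small weight changes, and not only to gradient steps.

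Our results concern the architectures defined in Section 2, whose activations are piecewise polynomial or, more generally, semialgebraic. They apply once the sample size exceeds a fixed polynomial in the length of the forward pass, the batch size and the inverse size of the change, up to logarithmic factors.

- We show that the fit on randomly labeled training examples is at most the best fit that a small weight change achieves on a fresh randomly labeled batch, plus a vanishing term. If the former fit is perfect, then a typical fresh batch can be given every labeling (Sections 2 and 3).
- We bound the generalization gap by the same label-free quantity, under any distribution of labels (Section 4).
- We derive both results from a structure theorem. The networks of a given architecture fall into few classes, and within a class any network can reproduce the outputs of any other on a batch *exactly* after a small weight change (Section 5).
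- We give examples showing that the main restrictions are needed (Section 6).

**Related work** Garg et al. (2021) certify generalization by adding randomly labeled data during training. Their proofs cover empirical risk minimization and linear models, and need a further assumption for deep networks. Bubeck and Sellke (2021) show that fitting noise forces sensitivity to the *input*, unless the model has many parameters. Our statement concerns the weights, and widening the network does not escape it.

The closest technique is the all-layer margin of Wei and Ma (2020). We take from them the idea that one network can follow another exactly if its layers are perturbed, so that errors never accumulate with depth. Their perturbations are chosen separately for each example, and their bounds depend on the width or on entrywise $\ell_1$ norms. We need one change of the weights that serves a whole batch and every use of a shared matrix, at a cost nearly independent of the width. Appendix A discusses further work.

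## 2 Models that Memorize are Susceptible

We describe networks in a language modeled on the tensor programs of Yang (2019). An architecture has *layers*, each a finite set of units, and weight matrices $W=(W_1,\dots,W_L)$. Every matrix has a fixed target layer. Its source is either a fixed layer, possibly the target itself, or an input space of any dimension. In the latter case we call it an *input matrix*.

The forward pass is a fixed list of steps. Each step produces a scalar or a vector indexed by one layer.

1. A **matrix step** multiplies a weight matrix by an earlier vector of its source layer. For an input matrix, it multiplies a fixed function of the input $x$. A matrix may be used many times. Biases and other trainable vectors are input matrices applied to a constant.
2. A **unit step** sets $v_j=\phi(v^1_j,\dots,v^q_j;\text{earlier scalars})$, where $v^1,\dots,v^q$ are earlier vectors of the same layer. The function $\phi$ is the same for all units $j$.
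3. An **inner product step** takes the inner product of two earlier vectors of one layer. It is allowed only in *homogeneous* layers. These are layers in which every $\phi$ satisfies $\phi(\kappa v;\cdot)=\kappa\phi(v;\cdot)$ for $\kappa\ge0$.
4. A **scalar step** applies any measurable function to the input and the earlier scalars.

The last vector belongs to a layer with $c\ge2$ units and contains the class scores. The prediction is the highest-scoring class, with a fixed rule for ties. We write $\mathrm{acc}_S(W)$ for the accuracy on a labeled set $S$.

We say that the architecture has *length at most $T$* if two conditions hold:

- $T$ bounds the numbers of steps, layers, matrices and classes;
- the graph of every $\phi$ is a Boolean combination of at most $2^T$ polynomial inequalities of degree at most $T$.

Continuity is not required. In particular, any activation that reads its argument to $T-2$ bits qualifies.

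Fix $M\ge3$ at least as large as every layer width. Weights are *admissible* if $1/M\le\|W_l\|_F\le M$ for all $l$. We measure changes relative to the size of each matrix:
$$
\mathcal B_r(W)=\{\widehat W:\ \|\widehat W_l-W_l\|_F\le r\|W_l\|_F\ \text{ for all } l\}.
$$

**Proposition 1 (Informal).** *There is an absolute $\gamma>0$ such that the following holds with high probability for large $n$, if $T\le n^\gamma$ and $M\le e^n$. Whenever admissible weights $W$ fit $n$ random labels, the ball $\mathcal B_{n^{-\gamma}}(W)$ realizes all labelings of most samples of $\lfloor n^\gamma\rfloor$ new inputs.*

The number of parameters may be far larger than $n$, so counting them does not prove this. The formal statement follows.

## 3 Bounding Memorization with Unlabeled Data

Let $\widetilde S$ consist of $b$ fresh inputs with independent uniform labels. We define the susceptibility at radius $r$ as
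$$
\zeta_{r,b}(W)=\mathbb E_{\widetilde S}\Big[\max_{\widehat W\in\mathcal B_r(W)}\mathrm{acc}_{\widetilde S}(\widehat W)-\mathrm{acc}_{\widetilde S}(W)\Big].
$$
The subtracted term has mean $1/c$. Like the metric of Forouzesh et al. (2022), this is the gain from one update on a randomly labeled batch, and it involves no ground truth. It differs in using accuracy and the best update of a given size. Their metric uses the loss and a gradient step, averaged over training.

For $r\in(0,1]$ and $\delta\in(0,1)$, let
$$
\mathrm{err}=\sqrt{\frac{(2bT/r)^{C}\,\log\big(2n\log M/\delta\big)}{n}},
$$
where $C$ is a sufficiently large absolute constant. Widths and norms enter only through $\log\log M$. The input dimension does not enter.

**Theorem 1.** *Fix an architecture of length at most $T$ and any input distribution. Let $S$ consist of $n$ i.i.d. inputs with independent uniform labels. Each statement below holds with probability at least $1-\delta$ over $S$, simultaneously for all admissible $W$.*

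*(a) $\ \mathrm{acc}_S(W)-1/c\le\zeta_{r,b}(W)+\mathrm{err}$.*

*(b) If $\mathrm{acc}_S(W)=1$, then with probability at least $1-\mathrm{err}$ over $b$ fresh inputs, each of their $c^b$ labelings is the prediction of some $\widehat W\in\mathcal B_r(W)$.*

See Appendix E for the proof. Proposition 1 follows with $\gamma=1/(10C)$ and $\delta=1/n$.

To apply the theorem to a partly noisy training set, suppose that the labels of a subset chosen independently of the data were redrawn uniformly. Take $S$ to be that subset. The theorem is uniform in $W$, so the weights may depend on the clean examples in any way, and all checkpoints of all training runs are covered together. Only the number of redrawn labels matters. They may be a tiny fraction of the training set, and the conclusion still concerns typical new inputs.

## 4 Resistant Models that Fit the Data Generalize

The same quantity controls overfitting to labels that are not random. For a distribution $\mathcal D$ of labeled examples, write $\mathrm{acc}_{\mathcal D}(W)$ for the population accuracy.

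**Theorem 2.** *Fix an architecture of length at most $T$. Let $S$ consist of $n$ i.i.d. examples from any $\mathcal D$. With probability at least $1-4\delta$, all admissible $W$ satisfy*
$$
|\mathrm{acc}_S(W)-\mathrm{acc}_{\mathcal D}(W)|\le2(c-1)\big(\zeta_{r,b}(W)+2\,\mathrm{err}\big).
$$

See Appendix F for the proof. The bound can be small even if every single prediction is easy to change. It asks only that many predictions cannot be steered at once.

Suppose that each label is redrawn uniformly with probability $\rho<1$. Then $\mathrm{acc}_{\mathcal D}=(1-\rho)\,\mathrm{acc}_{\rm clean}+\rho/c$. Among models with small susceptibility, the clean test accuracy is therefore approximately one increasing affine function of the training accuracy. This gives a guarantee, with $\zeta_{r,b}$ as the metric, for the selection rule of Forouzesh et al. (2022): discard the susceptible models and rank the others by training accuracy.

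## 5 Simulation Analysis

Theorems 1 and 2 rest on a deterministic result.

**Theorem 3.** *Fix an architecture of length at most $T$, a radius $r\in(0,1]$, and any collection of $N$ batches of $b$ inputs. The admissible weights can be partitioned into at most*
$$
(2N\log M)^{(2bT/r)^{O(1)}}
$$
*classes with the following property. If $W$ and $W'$ are in the same class, then for every batch in the collection some $\widehat W\in\mathcal B_r(W)$ has exactly the same class scores as $W'$ on that batch. Each $\widehat W_l-W_l$ has rank at most $bT$.*

See Appendix D for the proof. Exactness is essential, because later steps may amplify any error without limit.

The proof has three parts. First, we describe each unit by its coordinates in the leading singular vectors of the adjacent matrices, and call this its *type*. A wide layer becomes a distribution of types. There are too many such distributions to match the units of $W$ and $W'$ one by one. We require only that the two distributions nearly agree on a family of sets of polynomial VC dimension.

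Second, we show that this weak agreement suffices for exact agreement of second moments. After a small part of a layer of $W$ is replaced, the layer can reproduce all inner products among the vectors that $W'$ computes on the batch (Lemma 1). Third, equal inner products give an isometry between the two computations. We use it to transport the matrices of $W'$, and the transported matrices are close to those of $W$ on the vectors that the batch uses.

Theorem 1 then follows because the class of $W$ carries far fewer than $n$ bits. If one member of a class fits the random training labels, other members must fit fresh ones, and $W$ can imitate them.

## 6 On the Generality of the Result

**Architecture:** A convolution has one matrix per kernel offset, with channels as units and one vector per position. Identity shortcuts, pooling, gates, depthwise convolutions and batch normalization at inference are unit steps. Recurrent networks reuse a matrix.

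In an attention network, the residual stream and the heads are homogeneous layers. Attention logits and RMS normalization use inner products, and softmax is a scalar step. Gains on the stream must be folded into the adjacent matrices. Positions, tokens and heads count towards $T$. Mean subtraction across a wide layer, and the use of a matrix together with its transpose, are not covered.

In the next three examples $c=2$, and the inputs are uniform on $N=100n$ points. Some labeling of these points agrees with at least $99\%$ of $n$ random examples in expectation, since few inputs repeat.

**Interchangeable units:** Choose $2^N$ unit vectors in dimension $O(N)$ at pairwise distances at least $1$, one for each labeling. Let the model have one trainable vector, and predict with the labeling of the nearest chosen vector. At a chosen vector, $\zeta_{r,b}=0$ for $r<1/2$, although the model can memorize. One operation that treats units differently thus destroys the result.

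**Length of the forward pass:** Give each point its own trainable score vector, equal to $(1,0)$ or $(0,1)$. This architecture has $T=O(n)$. It memorizes, and $\zeta_{r,b}=0$ for $r<1/\sqrt2$. So $T$ must be small compared with $n$.

**Batch size and radius:** Merge these vectors into one $2\times N$ matrix acting on one-hot inputs. Now $T=O(1)$, and a change of radius $r$ alters at most $2r^2N=200r^2n$ predictions. The number of new labels that one can guarantee is therefore $O(r^2n)$. A polynomial relation between $b$, $1/r$ and $n$ is the right form, but we do not obtain the best exponents.

**Gradient steps:** Take a two-layer ReLU network with biases and an atomless input distribution on the sphere. For each noisy example, add a unit that is active only in a tiny cap around it and enforces its label. With probability near one, a fresh batch misses all caps. The added units then receive no gradient, so gradient descent on that batch behaves as it did without them. Hence the best update in Theorem 1 cannot be replaced by any number of gradient steps on fresh inputs. Wen et al. (2023) use similar units to separate flatness from generalization.

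**The converse:** A susceptible network need not have memorized anything. For families of networks, however, the relation has two sides. Fix a family $\mathcal W$ whose neighborhood $\mathcal W_r=\bigcup_{W\in\mathcal W}\mathcal B_r(W)$ is admissible. For $S$ as in Theorem 1,
$$
\sup_{W\in\mathcal W}\zeta_{r,n}(W)\ \le\ \mathbb E\sup_{\widehat W\in\mathcal W_r}\mathrm{acc}_S(\widehat W)-\frac1c\ \le\ \sup_{W\in\mathcal W}\zeta_{3r,b}(W)+\mathrm{err}+\delta .
$$
The first inequality follows from the definition. The second follows from Theorem 1(a), since $\mathcal B_r(\widehat W)\subset\mathcal B_{3r}(W)$ for $\widehat W\in\mathcal B_r(W)$.

## 7 Conclusion

For networks with interchangeable units, semialgebraic activations and a short forward pass, memorizing many random labels forces susceptibility to new ones, when susceptibility is measured by the best small weight change. The data distribution and the training algorithm play no role in the argument.

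The exponent $C$ is large, so the bounds are not numerically useful at present sample sizes. It remains open whether a change of fixed small radius always suffices for nearly $n$ new labels when $T$ is fixed. It is also open which training algorithms leave a susceptibility that gradient steps can detect.

## A Additional Related Work

**Bounds independent of width** Golowich et al. (2018), Hsu et al. (2021) and arXiv:2612.08890 bound the Rademacher complexity of feedforward networks without reference to width. These bounds use Lipschitz activations and products of weight norms. Wang et al. (2026) approximate a multilayer perceptron with analytic activations by a narrow one. Theorem 3 gives equality of outputs after a weight change, so it needs neither a product of norms nor continuity.

**Fitting random labels** For two classes, $\zeta_{r,b}$ is a Rademacher complexity of a ball around $W$. Localized complexities are classical (Bartlett et al., 2005). The difficulty here is that the center of the ball is chosen from the data, in a class that may shatter the sample. Maennel et al. (2020) observe that training on random labels can speed up later training, and explain this by alignment of the weights with the data.

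**Regularity** Splitting a matrix into a simple part and a small remainder follows the weak regularity lemma of Frieze and Kannan (1999). Passing from agreement on tests to a model by convex separation is in the spirit of the dense model theorem (Reingold et al., 2008).

## B Theoretical Preliminaries

As usual in uniform convergence arguments, we take the suprema that occur to be measurable. We write $\succeq$ for the lexicographic order on $\mathbb R^D$.

### B.1 Known Facts

**Fact 1 (VC dimension).** Consider a family of sets defined by a formula with one block of existential quantifiers. Suppose it has $v$ real variables in total, including the parameters, and $q\ge2$ polynomial inequalities of degree at most $d\ge2$. Then its VC dimension is $O(v^3\log(qd))$.

Indeed, quantifier elimination gives an equivalent formula with $(qd)^{O(v^2)}$ polynomials of degree $(qd)^{O(v)}$ (Renegar, 1992). A quantifier-free formula with $q'$ polynomials of degree $d'$ gives VC dimension at most $2v\log_2(8ed'q')$ (Goldberg and Jerrum, 1995).

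**Fact 2 (Approximation by samples).** For a probability measure on a finite set and a family of VC dimension $V$, there is a multiset of $(2V/\kappa)^{O(1)}$ points whose uniform measure is within $\kappa$ of the given measure on every set of the family (Vapnik and Chervonenkis, 1971).

**Fact 3 (Shapley–Folkman).** A point of $\sum_j\mathrm{conv}(X_j)\subset\mathbb R^d$ can be written as $\sum_jx_j$, where $x_j\in\mathrm{conv}(X_j)$ for all $j$ and $x_j\in X_j$ for all but $d$ indices (Starr, 1969).

**Fact 4 (Lexicographic separation).** If $\mathcal K\subset\mathbb R^D$ is convex, not necessarily closed, and $\Gamma\notin\mathcal K$, then some $D\times D$ matrix $\Lambda$ satisfies $\Lambda\Gamma\succ\Lambda y$ for all $y\in\mathcal K$.

For the first row, separate $\Gamma$ weakly from $\mathcal K$ by a hyperplane through $\Gamma$. Then repeat inside that hyperplane.

**Fact 5 (Covering linear functions; Zhang, 2002).** Given unit vectors $X_1,\dots,X_q$, the Euclidean ball of radius $\varrho$ splits into at most $(2q+1)^{\varrho^2/\kappa^2}$ parts, on each of which every $\langle X_i,\cdot\rangle$ varies by at most $2\kappa$.

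To classify a point $Q$, start from $Q^\circ=0$. While some $|\langle X_i,Q-Q^\circ\rangle|>\kappa$, add $\pm\kappa X_i$ to $Q^\circ$ with the matching sign. Each update lowers $\|Q-Q^\circ\|^2$ by at least $\kappa^2$. Group points by their sequence of updates.

**Fact 6 (A form of the lemma of Pajor, 1985).** Let $\mathcal F\subset[c]^q$, and select each coordinate independently with probability $1/c$. The probability that $\mathcal F$ realizes all labelings of the selected coordinates is at least the density $|\mathcal F|/c^q$.

This is clear for $q=0$. For the induction, let $U$ and $I$ be the union and the intersection of the $c$ sections of $\mathcal F$ along its last coordinate. The probability is at least $(1-1/c)\,\mathrm{dens}(U)+\mathrm{dens}(I)/c$. This is at least $\mathrm{dens}(\mathcal F)$, because a point of $U\setminus I$ lies in at most $c-1$ sections.

### B.2 A Matching Lemma

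Suppose that every *type* $\tau$ in a finite set has a mass $s(\tau)>0$ and a set $\Psi(\tau)\subset\mathbb R^D$. For $\Lambda\in\mathbb R^{D\times D}$ and $\lambda\in\mathbb R^D$, let
$$
E(\Lambda,\lambda)=\{\tau:\ \Lambda(\psi-s(\tau)\lambda)\succeq0\ \text{ for some }\psi\in\Psi(\tau)\}.\tag{1}
$$
Let $I$ and $I'$ be disjoint finite sets of units. Unit $j$ has a type $\tau_j$ and mass $s_j=s(\tau_j)$. Put $\mu=\sum_{j\in I}s_j\delta_{\tau_j}$ and $\mu'=\sum_{j\in I'}s_j\delta_{\tau_j}$.

**Lemma 1.** *Suppose that $\mu'(E)\le\mu(E)+t$ for all sets of the form (1). Choose $\psi'_j\in\Psi(\tau_j)$ for $j\in I'$, and let $\theta\in(0,1]$. Then $\theta\sum_{j\in I'}\psi'_j$ is a sum of terms of three kinds:*

- *kept terms: one vector of $\Psi(\tau_i)$ for each $i$ in a subset of $I$;*
- *copied terms: the vectors $\psi'_j$ for $j$ in a subset of $I'$ of total mass at most $t$;*
- *at most $(D+2)^2$ fractional terms $f\psi$, where $0<f\le1$ and $\psi\in\Psi(\tau_j)$ for some $j\in I\cup I'$.*

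## C Proof of Lemma 1

Let $\Gamma=\theta\sum_{j\in I'}\psi'_j$. Let $\mathcal K$ be the convex set of all sums
$$
\sum_{i\in I}y_i+\sum_{j\in I'}f_j\psi'_j,\qquad y_i\in\mathrm{conv}(\{0\}\cup\Psi(\tau_i)),\quad f_j\in[0,1],\quad\sum_{j\in I'}f_js_j\le t.
$$
We first show that $\Gamma\in\mathcal K$. Suppose not, and take $\Lambda$ from Fact 4.

Number $I'$ so that $\Lambda\psi'_j/s_j$ is lexicographically nonincreasing, and set $E_j=E(\Lambda,\psi'_j/s_j)$. These sets increase with $j$, and $E_j$ contains the types of the first $j$ units.

Give unit $j\in I'$ a demand of $\theta s_j$, and serve the demands in order. Serve the first amount $t$ of the total demand by copying: an amount $\alpha$ of the demand of $j$ adds $\alpha/s_j$ to $f_j$. Serve the rest of the demand of $j$ from the unused mass of units in $I$ whose type lies in $E_j$. There is always enough, because the demand up to $j$ that is not copied is at most
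$$
(\mu'(E_j)-t)_+\le\mu(E_j).
$$

When $i\in I$ supplies an amount $\alpha$ to $j$, choose $\psi\in\Psi(\tau_i)$ with $\Lambda\psi/s_i\succeq\Lambda\psi'_j/s_j$, and add $(\alpha/s_i)\psi$ to $y_i$. Unit $i$ supplies at most $s_i$ in total, so we obtain a point $y\in\mathcal K$. Adding the inequalities gives $\Lambda y\succeq\Lambda\Gamma$, a contradiction.

Now apply Fact 3 in $\mathbb R^{D+1}$ to the sets $\{0\}\cup(\Psi(\tau_i)\times\{0\})$ for $i\in I$ and $\{0,(\psi'_j,s_j)\}$ for $j\in I'$. The last coordinate preserves the bound $t$ on the copied mass. All but $D+1$ summands are zero, kept or copied. By Carathéodory's theorem, each remaining summand is a sum of at most $D+2$ fractional terms. ∎

## D Proof of Theorem 3

We write "poly" for any quantity bounded by $(2bT/r)^{O(1)}$.

First split the admissible weights according to the powers of two $\rho_l$ with $\rho_l/2<\|W_l\|_F\le\rho_l$. There are $O(\log M)^T$ cases. Within one case, divide $W_l$ by $\rho_l$, and follow each of its matrix steps by a unit step that multiplies by $\rho_l$. We may thus assume $1/2<\|W_l\|_F\le1$.

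We regard the $b$ forward passes on a batch as one *run* of at most $p=2bT$ steps. With $C_0$ a large absolute constant, set
$$
\varepsilon=\frac r{C_0\sqrt p},\qquad t=\varepsilon^2,\qquad k=\lceil\varepsilon^{-2}\rceil,\qquad R=2Tk,\qquad\mu_0=\frac{10T}\varepsilon,
$$
$$
D=(R+p)^2+2,\qquad K=(D+2)^2,\qquad H=\lceil K\mu_0/t\rceil .
$$
All these numbers and their inverses are poly. Lists shorter than a stated dimension are padded with zeros.

### D.1 Types of Units

Let $U\Sigma V^\top$ be the part of $W_l$ with singular values above $\varepsilon$. Put $P_l=U\Sigma^{1/2}$ and $Q_l=V\Sigma^{1/2}$. These have at most $k$ columns, operator norm at most $1$, and squared Frobenius norm at most $1/\varepsilon$.

Consider a layer with $m$ units. Form an $m\times R$ matrix $A$ from the $P_l$ of the matrices entering the layer and the $Q_l$ of those leaving it. Define the *mass* $s_j$ of unit $j$ as the smallest integer power of two that is at least
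$$
\frac1m+\|A_j\|^2+(\text{sum of the squared norms of its incoming rows and outgoing columns in }W).
$$
Then $\sum_js_j\le2(1+2T/\varepsilon+2T)\le\mu_0$.

Round every entry of the row $A_j$ towards zero to a multiple of $\varepsilon\sqrt{s_j/(R\mu_0)}$. This changes $A$ by at most $\varepsilon$ in Frobenius norm. From now on $A,P_l,Q_l$ denote the rounded matrices. The factor $Q_l$ of an input matrix is not rounded. We have
$$
\|A_j\|^2\le s_j,\qquad\|P_l\|_{\rm op},\|Q_l\|_{\rm op}\le2,\qquad\|W_l-P_lQ_l^\top\|_{\rm op}\le4\varepsilon.\tag{2}
$$
The *type* of unit $j$ is $(A_j,s_j)$. Since $1/M\le s_j\le\mu_0$, there are at most $(2\log M)^{\rm poly}$ possible types.

If $m\le2H$, we call the layer *narrow* and all its units *heavy*. Otherwise the layer is *wide*. Its $H$ most massive units are then heavy, and the others are *light*. A light unit has mass at most $\mu_0/H\le t/K$. The output layer is narrow, since $c\le T\le H$.

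### D.2 A Family of Tests

Fix a layer, values for all scalars of a run, and a $p\times p$ matrix $G$. If $z\in\mathbb R^p$ lists the results of the matrix steps at one unit, the unit steps determine the values $v(z)\in\mathbb R^p$ of all vectors of the layer at that unit. For a type $\tau=(a,s)$, define
$$
\Psi(\tau)=\big\{(uu^\top,s,1):\ u=(a,v(Gy)),\ \|y\|^2\le s\big\}\subset\mathbb R^D.\tag{3}
$$

Let $\mathcal E$ be the family of all sets (1), as the scalars, $G$, $\Lambda$ and $\lambda$ vary. This family does not depend on $W$ or on the batch. Taking $\Lambda=0$ shows that it contains the set of all types.

Membership is expressed by an existential formula over $y$ and the entries of $v$. The formula has poly variables and at most $p2^T+\mathrm{poly}$ inequalities, of degree at most $\max(T,3)$. By Fact 1, the VC dimension of $\mathcal E$ is poly.

### D.3 The Classes

We attach a record to $W$, and put weights with equal records in one class.

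1. For a narrow layer, record the type of every unit, in order.
2. For a wide layer, record the multiset of types of its heavy units. Let $\mu=\sum_{j\ \rm light}s_j\delta_{\tau_j}$, with total mass $|\mu|$. Record $|\mu|$ rounded down to a multiple of $t/4$. Also record a multiset of poly types that approximates $\mu/|\mu|$ on $\mathcal E$ within $t/(4\mu_0)$, using Fact 2.
3. For an input matrix $W_l$, consider for each of the $N$ batches the span of the vectors that it multiplies. Take $1/4$-nets of the unit spheres of these spans and of $\mathbb R^k$. Their outer products give at most $N9^{p+k}$ matrices of unit Frobenius norm. Record the part containing $Q_l$ in Fact 5, with $\varrho^2=1/\varepsilon$ and $\kappa=\varepsilon/4$.

There are at most $(2N\log M)^{\rm poly}$ records.

Fix $W$ and $W'$ with the same record, and fix one batch. Primes refer to $W'$ and to its run on this batch. In every wide layer,
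$$
|\mu(E)-\mu'(E)|\le t\qquad\text{for all }E\in\mathcal E.\tag{4}
$$
An operator norm is at most twice the maximum of the bilinear form over $1/4$-nets. So for every input matrix and every $h$ in its span for this batch,
$$
\|(Q_l-Q'_l)^\top h\|\le\varepsilon\|h\|.\tag{5}
$$

### D.4 A Plan for Every Unit

Fix a layer. In (3), use the scalars of the run of $W'$. Suppose that the $i$-th matrix step into the layer multiplies $W'_{l(i)}$ by $h'_i$. Choose $G$ so that
$$
\{Gy:\|y\|\le1\}=\Big\{\big(\langle w_{l(i)},h'_i\rangle\big)_i:\ \sum_l\|w_l\|^2\le1\Big\}.\tag{6}
$$
This is possible because the right side is a linear image of a Euclidean ball.

Let $u'_j$ consist of $A'_j$ and the values that the run of $W'$ takes at unit $j$. The incoming rows of that unit have total squared norm at most $s'_j$. Hence $\psi'_j=(u'_ju_j'^\top,s'_j,1)$ belongs to $\Psi(\tau'_j)$.

We assign to every unit $j$ of $W$ a row $\widehat A_j$, a list $z_j$ of results of matrix steps, and a weight $f_j\in[0,2]$. We will also obtain an exceptional set $J$ of units, such that the following hold.

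- **(P1)** With $u_j=(\widehat A_j,v(z_j))$, we have $\sum_jf_ju_ju_j^\top=\sum_ju'_ju_j'^\top$.
- **(P2)** For $j\notin J$, we have $\widehat A_j=A_j$ and $1\le f_j\le1+2t$.
- **(P3)** We have $\sum_{j\in J}s_j\le4t$. There are numbers $\hat s_j$ with $\sum_{j\in J}\hat s_j\le2t$ such that, for $j\in J$, $\|\widehat A_j\|^2\le\hat s_j$ and $z_j=Gy_j$ with $\|y_j\|^2\le\hat s_j$.

Match the heavy units of $W$ bijectively to heavy units of $W'$ of the same type. In a narrow layer, use the identity matching. Each heavy unit takes the row and the list of its partner, with weight $1$. This settles narrow layers, with $J=\emptyset$.

In a wide layer, both networks have the same number $m_0\ge H$ of light units. By (4), Lemma 1 applies to the light units. Take $\theta=1-K/m_0$, so that $1-\theta\le t/\mu_0$ and $1/\theta\le1+2t$.

The last coordinate in (3) shows that the coefficients of all terms add up to $\theta m_0=m_0-K$. At most $K$ terms are fractional, so there are at most $m_0$ terms. Place each kept term at its own unit. Let $J$ be the set of remaining light units, and place the copied and fractional terms at distinct units of $J$.

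A unit that receives a term takes the row $a$ and the list $z=Gy$ of that term. Its weight is the coefficient of the term divided by $\theta$, and $\hat s_j$ is the mass of the term's type. Any unit left over takes $\widehat A_j=0$, $z_j=0$ and $f_j=\hat s_j=0$.

Properties (P1) and (P2) hold by construction. The copied types have total mass at most $t$, and so do the at most $K$ fractional ones. Thus $\sum_J\hat s_j\le2t$. The mass coordinate in (3) shows that the kept units have total mass at least
$$
\theta|\mu'|-2t\ge|\mu'|-3t\ge|\mu|-4t.
$$
This proves (P3).

### D.5 Weights that Follow the Plan

For each vector $v'$ in the run of $W'$, let $v$ be the vector whose entry at unit $j$ is the corresponding entry of $v(z_j)$. In each layer, let $F=\mathrm{diag}(\sqrt{f_j})$.

Property (P1) is an equality of Gram matrices. It gives a linear isometry $O$, defined on the span of the columns of $A'$ and of the vectors $v'$ of that layer, with
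$$
Ov'=Fv,\qquad OA'=F\widehat A .
$$
Consider a block $P_l$ or $Q_l$ of $A$. On the rows outside $J$, the corresponding block of $F\widehat A$ differs from it by at most $2t$ in operator norm, by (2) and (P2). On the rows in $J$, both blocks have Frobenius norm at most $2\varepsilon$, by (P3). Therefore
$$
\|OP'_l-P_l\|_{\rm op}\le6\varepsilon,\qquad\|OQ'_l-Q_l\|_{\rm op}\le6\varepsilon,\tag{7}
$$
where the second bound concerns matrices whose source is a layer.

Define the *planned vector* to be $\hat v=Fv$ in homogeneous layers and $\hat v=v$ in the others. The planned scalars are those of $W'$. This plan obeys all steps other than matrix steps:

- Unit steps hold by the definition of $v(z)$, together with homogeneity where $F$ is applied.
- Inner product steps hold by (P1).
- Scalar steps hold because their arguments are unchanged.

It remains to arrange the matrix steps. Fix $l$, and take any linear combination of the steps that use $W_l$. Let $h',h,\hat h$ be this combination of their arguments, in the three versions above. Let $z',z,\hat z$ be the same combination of their results. Then $z'=W'_lh'$. We claim that
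$$
\|\hat z-W_l\hat h\|\le O(\varepsilon)\|\hat h\|.\tag{8}
$$

Suppose first that the source of $W_l$ is a layer. Then $\|h'\|=\|Fh\|\le\sqrt2\,\|\hat h\|$. Write $\approx$ for equality up to $O(\varepsilon)\|\hat h\|$. With $F$ and $O$ taken in the appropriate layers,
$$
W_l\hat h\approx W_lFh\approx P_lQ_l^\top Oh'\approx P_lQ_l'^\top h'\approx OP'_lQ_l'^\top h'\approx Oz'=Fz\approx\hat z .
$$
The second and fifth approximations use (2). The third and fourth use (7), together with the identity $(OQ'_l)^\top Oh'=Q_l'^\top h'$.

The first approximation is an equality if the source is homogeneous. Otherwise $\hat h=h$. The columns of $W_l$ in $J$ have Frobenius norm at most $2\varepsilon$ by (P3), and $|\sqrt{f_j}-1|\le1$. With (P2), this gives $\|W_l(F-I)\|_{\rm op}\le t+2\varepsilon$.

The last approximation is an equality if the target is homogeneous. Otherwise $\hat z=z$. Outside $J$, the vector $(F-I)z$ has norm at most $t\|Fz\|=t\|z'\|\le t\|h'\|$. For $j\in J$, (6) and (P3) show that the $j$-th entry of $z$ is $\langle w,h'\rangle$ for some $w$ with $\|w\|^2\le\hat s_j$. These entries have total norm at most $\sqrt{2t}\,\|h'\|$.

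For an input matrix we have $\hat h=h'$. Equations (2) and (5) give $W_l\hat h\approx P_lQ_l'^\top h'$, and the rest of the chain is unchanged. This proves (8).

By (8), the map $\hat h\mapsto\hat z-W_l\hat h$ is well defined and linear on the span of the planned arguments of $W_l$. Extend it by zero on the orthogonal complement, and call it $\Delta_l$. It has rank at most $bT$ and operator norm $O(\varepsilon)$. For large $C_0$,
$$
\|\Delta_l\|_F\le O(\varepsilon)\sqrt p\le r/2\le r\|W_l\|_F .
$$
By induction over the steps, the run of $\widehat W=W+\Delta$ equals the plan. In the narrow output layer, the plan equals the run of $W'$. ∎

## E Proof of Theorem 1

Let $g_W(B)\in[0,1]$ be a fixed function of a labeled batch $B$ of size $b$ and the scores of $W$ on it. Put $g_W^+(B)=\sup_{\widehat W\in\mathcal B_r(W)}g_{\widehat W}(B)$. Let $B_1,\dots,B_N$ be i.i.d. batches, and let $\Pi$ be the bound of Theorem 3 for $2N$ batches. We show that, with probability at least $1-\delta$, all admissible $W$ satisfy
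$$
\frac1N\sum_{i=1}^Ng_W(B_i)\le\mathbb E\,g_W^+(B)+\kappa,\qquad\kappa=\sqrt{\frac{8\log(2\Pi/\delta)}N}.\tag{9}
$$

Draw independent copies $B'_1,\dots,B'_N$. Suppose that some $W$ violates (9). Since $N\kappa^2\ge2$, Chebyshev's inequality shows that, with conditional probability at least $1/2$,
$$
\frac1N\sum_i\big(g_W(B_i)-g_W^+(B'_i)\big)>\frac\kappa2.\tag{10}
$$

Condition on the unordered pairs $\{B_i,B'_i\}$, and apply Theorem 3 to these $2N$ batches. For a class $\mathcal C$, let $g_{\mathcal C}=\sup_{W'\in\mathcal C}g_{W'}$. For every $W\in\mathcal C$, Theorem 3 gives
$$
g_W\le g_{\mathcal C}\le g_W^+
$$
on all $2N$ batches. Thus (10) implies $N^{-1}\sum_i(g_{\mathcal C}(B_i)-g_{\mathcal C}(B'_i))>\kappa/2$ for some class.

The order within each pair is uniformly random. By Hoeffding's inequality, this event has probability at most $e^{-N\kappa^2/8}$ for a fixed class. So (9) fails with probability at most $2\Pi e^{-N\kappa^2/8}=\delta$.

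We may assume $\mathrm{err}<1$, and hence $n\ge cb$.

**(a)** Split $S$ into $N=\lfloor n/b\rfloor$ batches, and let $g$ be the accuracy. Then $\mathbb Eg_W^+=1/c+\zeta_{r,b}(W)$. The leftover examples change the accuracy by at most $b/n$. For large $C$, we have $\kappa+b/n\le\mathrm{err}$.

**(b)** Apply (9) with batches of size $cb$, and let $g$ indicate that all labels of the batch are fitted. If $\mathrm{acc}_S(W)=1$, then $\mathbb Eg_W^+\ge1-\kappa$. That is, the labelings of $cb$ fresh inputs realized by $\mathcal B_r(W)$ have expected density at least $1-\kappa$.

Select each of these inputs with probability $1/c$. By Fact 6, the ball realizes all labelings of the selected inputs with probability at least $1-\kappa$. A $\mathrm{Binomial}(cb,1/c)$ variable has median $b$, so at least $b$ inputs are selected with probability at least $1/2$. Given this event, the first $b$ selected inputs are i.i.d. Hence the ball misses some labeling of $b$ fresh inputs with probability at most $2\kappa$. Since $c\le T$, we have $2\kappa\le\mathrm{err}$ for large $C$. ∎

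## F Proof of Theorem 2

We build from $S$ a sample with uniform labels. For each $i\le n$, draw an independent uniform sign $\xi_i$.

- If $\xi_i=1$, let $(x_i,y_i)$ be the $i$-th example of $S$. Set $\tilde y_i=y_i$ with probability $2/c$, and otherwise choose $\tilde y_i$ uniformly among the other labels.
- If $\xi_i=-1$, draw $(x_i,y_i)$ afresh from $\mathcal D$, and choose $\tilde y_i$ uniformly among the labels other than $y_i$.

The pair $(x_i,y_i)$ is independent of $\xi_i$. Hence $S^*=\{(x_i,\tilde y_i)\}$ consists of i.i.d. inputs with independent uniform labels. For any label $a$,
$$
\Pr(\tilde y_i=a\mid S,x_i,y_i,\xi_i)=\frac1c+\frac{\xi_i}{c-1}\Big(\mathbb I\{a=y_i\}-\frac1c\Big).
$$
It follows that, for any $W$ determined by $S$,
$$
\mathbb E[\mathrm{acc}_{S^*}(W)\mid S]-\frac1c=\frac{\mathrm{acc}_S(W)-\mathrm{acc}_{\mathcal D}(W)}{2(c-1)}.
$$
The conditional variance of $\mathrm{acc}_{S^*}(W)$ is at most $1/(4n)\le\mathrm{err}^2/4$.

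Suppose that for some admissible $W$ the right side exceeds $\zeta_{r,b}(W)+2\,\mathrm{err}$. By Chebyshev's inequality, $S^*$ then violates Theorem 1(a) with conditional probability at least $1/2$. Such samples $S$ therefore have probability at most $2\delta$.

For the opposite sign, use the example of $S$ when $\xi_i=-1$ and a fresh example when $\xi_i=1$, with the same rules for $\tilde y_i$. The two failure probabilities add up to at most $4\delta$. ∎
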